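# Limits of KL-Free Bounds in Deep PAC-Bayesian Learning: Cubic Capacity of ReLU Networks at Small Margins, Matching Upper Bounds, and Cube-Root Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent neural tangent kernel analysis of deep PAC-Bayesian learning states a risk bound for the majority vote of a Gaussian posterior that contains neither a KL divergence nor any other complexity term. We determine how large a complexity term a KL-free bound needs in order to hold for all such posteriors. Consider a fully connected ReLU network of large width $m$, depth $10\le L\le m$ and input dimension $5\le d\le m$, whose $P$ Gaussian weights have free means and one fixed variance. For every relative margin $e^{-2^m}\le\gamma\le1/2$, the number of points that its expected output can shatter is
$$\Theta\big(P\min\{L\log m+\log(1/\gamma),\ Lm\}\big).$$
At exponentially small margins this is $\Theta(m^3L^2)$, whereas the noiseless network has VC dimension $O(m^2L^2\log m)$. Averaging over weight noise therefore raises capacity by a polynomial factor, even at constant depth. We deduce a valid KL-free $\mathcal C$-bound for sign voters whose sample requirement is optimal up to logarithms. We also show that at depth ten, width $\tilde O(n^{1/3})$ suffices for the expected output to fit any labels on any $n$ separated unit inputs with a common bias coordinate. The constructions place no restriction on the KL divergence, and we do not claim that gradient descent finds them.

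## 1 Introduction

Deep PAC-Bayesian learning trains a distribution over the weights of a network. Anonymous (under review), which we call the PNTK paper, studies Gaussian posteriors in which only the means move. Its Theorem 4.2 gives a width condition, containing the term $n^4/\lambda_0^4$, under which the expected output fits $n$ examples. Here $\lambda_0$ is the least eigenvalue of a kernel matrix. Its Theorem 4.4 bounds the risk of the resulting majority vote using only two empirical moments of the margin.

The second statement rests on a KL-free theorem of Laviolette et al. (2011). That theorem requires a *quasi-uniform* posterior, in which the combined weight of each voter and its negation is fixed before the data are seen. Shifted Gaussians lack this property, so some complexity term is needed. Two questions arise about how far the results can be taken:

**Q1:** *How small can the complexity term of a KL-free bound for Gaussian majority votes be?*

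**Q2:** *How narrow can a probabilistic network be if its expected output must fit arbitrary labels?*

It is tempting to answer both with the VC dimension of the noiseless architecture. The vote has the same number of parameters, and noise is usually regarded as a regularizer. We show that this answer is wrong by a polynomial factor. A random network can guess a long binary word and compare it with a single weight, and the expectation then performs an exhaustive search.

A matching upper bound faces a different obstacle. The expected output is a high-dimensional Gaussian integral and is not piecewise polynomial in the means, so the usual counting arguments do not apply directly.

Our contributions, for the architectures of Assumption 3.1 unless stated otherwise, are as follows:

- We determine the capacity of the ReLU vote up to absolute constants, at all margins between $e^{-2^m}$ and $1/2$. It grows by order $P$ with each halving of the margin and saturates at order $m^3L^2$. The lower bound also holds for softplus and GELU, which meet the smoothness assumptions of the PNTK paper.
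- We fit separated unit inputs with a bias coordinate at depth ten and width $\tilde O(n^{1/3})$. A noiseless ReLU network of this depth with $d\le m$ needs width $\Omega(\sqrt{n/\log n})$.
- For ReLU networks with sign voters, we prove a KL-free $\mathcal C$-bound that holds uniformly over the posterior mean. The sample size at which it becomes informative is optimal up to logarithms.

## 2 Related Work

**PAC-Bayes bounds for votes.** The $\mathcal C$-bound and its KL-free forms are developed by Laviolette et al. (2011) and Germain et al. (2015). The KL-free forms restrict the posterior as described above. Letarte et al. (2019) bound the risk of Gaussian-aggregated networks and pay a KL term. We allow arbitrary means and ask what must replace that term.

**Capacity of deterministic networks.** The closest work is Bartlett et al. (2019). For ReLU networks with $P$ weights, $L$ layers and $U$ neurons, they prove the VC upper bounds $O(PL\log P)$ and $O(PU)$. They also construct networks of VC dimension $\Omega(PL\log(P/L))$, and attain order $PU$ at depth $\Omega(U)$. They further show that bit extraction (Bartlett et al., 1998) cannot read more than $O(L\log(P/L))$ bits from a weight. Gaussian averaging bypasses this barrier and reaches order $PU$ at constant depth. Our constructions reuse bit extraction, the iterated sawtooth of Telgarsky (2016), and the bucket encoding of Vardi et al. (2022).

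**Capacity of noisy networks.** Fathollah Pour & Ashtiani (2022) bound the covering numbers of expected outputs of sigmoid networks with additive noise. Their entropy bound grows logarithmically in the inverse accuracy. For ReLU networks with weight noise, we show that such growth occurs in the shattering dimension, and we locate where it saturates. Sieradzki et al. (2022) show that a small randomized network with majority voting can approximate the indicator of a ball. We know of no earlier tight capacity bound for deep networks averaged over Gaussian weights.

**Borrowed techniques.** Our guessing step is the idea behind $\mathsf{NP}\subseteq\mathsf{PP}$ (Gill, 1977). The upper bounds use the sampling of voters of Schapire et al. (1998), and the perturbation and counting methods of Warren (1968) and Goldberg & Jerrum (1995).

## 3 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

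### 3.1 Deep probabilistic neural network

For a unit input $x^{(0)}=x\in\mathbb R^d$, let
$$z^{(l)}=W^{(l)}x^{(l-1)},\qquad x^{(l)}=\frac{\sigma(z^{(l)})}{\sqrt m}\in\mathbb R^m\quad(l<L),\qquad f(x)=\frac{z^{(L)}}{\sqrt m}\in\mathbb R .$$
The posterior $Q_\mu$ draws $W=\mu+s\xi$, where $\xi$ is standard Gaussian, $s>0$ is fixed and $\mu\in\mathbb R^P$ is free. There are $P=md+(L-2)m^2+m$ weights and $U=(L-1)m+1$ neurons. We call a continuous activation $\sigma$ *ReLU-like* if $\sup_z|\sigma(z)-z_+|<\infty$.

For a fixed input, the pre-activations can equivalently be generated by
$$z^{(l)}=\mu^{(l)}x^{(l-1)}+s\|x^{(l-1)}\|\,g^{(l)},\tag{1}$$
with independent standard Gaussian vectors $g^{(l)}$ (Kingma et al., 2015).

**Assumption 3.1.** The width $m$ exceeds an absolute constant, $10\le L\le m$, and $5\le d\le m$. In particular, $P=\Theta(m^2L)$.

### 3.2 Majority votes and capacity

The voter $h$ is either the *real voter* $f$, as in the PNTK paper, or the *sign voter* $\operatorname{sign}f$, with $\operatorname{sign}0=0$. Put
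$$\hat h_\mu(x)=\mathbb E_{Q_\mu}h(x),\qquad \|h(x)\|_\mu=\big(\mathbb E_{Q_\mu}h(x)^2\big)^{1/2}.$$
The majority vote $B_{Q_\mu}$ predicts the sign of $\hat h_\mu$, breaking ties toward $+1$. Its error under a distribution $\mathcal D$ is $R_{\mathcal D}(B_{Q_\mu})$. Because $f$ is unbounded, we measure margins relative to the size of the output.

**Definition 3.2.** Unit inputs $x_1,\dots,x_n$ are *$\gamma$-shattered* if there are reals $r_1,\dots,r_n$ such that every $y\in\{\pm1\}^n$ admits a $\mu$ with
$$y_i\big(\hat h_\mu(x_i)-r_i\big)\ge\gamma\,\|h(x_i)\|_\mu\qquad\text{for all }i .$$
The largest such $n$ is denoted $V(\gamma)$.

For ReLU we always have $\|h(x)\|_\mu>0$, since all neurons are active with positive probability. For sign voters $\|h(x)\|_\mu\le1$, so $V(\gamma)$ dominates the usual fat-shattering dimension. Our lower bound for sign voters holds for that dimension as well.

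### 3.3 Tools

A *cell* of a family of polynomials is a connected component of the set realizing one sign vector in $\{-1,0,1\}$.

**Fact 3.3** (Basu et al., 2005). A family of $N\ge1$ polynomials of degree at most $D\ge1$ in $k$ variables has at most $\sum_{j\le k}\binom Nj4^jD(2D-1)^{k-1}\le(10ND)^k$ cells.

**Fact 3.4** (Carbery & Wright, 2001). A nonzero polynomial $p$ of degree at most $L$ in standard Gaussian variables satisfies $\Pr(|p|\le\epsilon\|p\|_{L^2})\le CL\epsilon^{1/L}$.

**Fact 3.5** (Bartlett, 1998, Theorem 2). Let $n\ge2$, $0<\gamma<1$ and $0<\delta<1/2$. Suppose a class has fat-shattering dimension at most $k$ at scale $\gamma/16$. With probability at least $1-\delta$ over $n$ i.i.d. examples, each member has classification error at most its fraction of training margins below $\gamma$, plus $C\sqrt{(k\log^2n+\log(1/\delta))/n}$.

## 4 Main Theoretical Results

Theorem 4.1 determines the capacity of the vote. Theorem 4.2 addresses Q2, and Theorem 4.3 addresses Q1. Throughout,
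$$\kappa(\gamma)=P\min\{L\log m+\log(1/\gamma),\ Lm\}.$$

### 4.1 Capacity analysis

**Theorem 4.1** (Capacity of Gaussian votes). *Under Assumption 3.1, the following hold for either voter, every $s>0$ and every $0<\gamma\le1/2$.*

*(a) If $\sigma$ is ReLU-like, then $V(\gamma)\ge c\,\kappa(\gamma)$, with all $r_i=0$.*

*(b) If $\sigma$ is ReLU, then*
$$V(\gamma)\le CP\min\big\{L\log m+\log(1/\gamma),\ \ Lm+L\log\log(e/\gamma)\big\}.$$

*Hence, for ReLU, $V(\gamma)=\Theta(\kappa(\gamma))$ whenever $\gamma\ge e^{-2^m}$. In particular, $V(\gamma)=\Theta(m^3L^2)$ for $e^{-2^m}\le\gamma\le2^{-Lm}$.*

By (a), the classifiers $B_{Q_\mu}$ have VC dimension $\Omega(m^3L^2)$. This exceeds the VC dimension of the noiseless ReLU network by a factor $\Omega(m/\log m)$.

We prove the first bound in (b) even when each weight has its own trainable positive variance. For ReLU and $\gamma\ge2^{-Lm}$, freezing the variances therefore loses at most a constant factor of capacity.

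### 4.2 Width needed to fit the data

**Theorem 4.2** (Cube-root width). *Let $L=10$, let $\sigma$ be ReLU-like, and let $d$ be arbitrary. Suppose $n\ge2$ unit inputs share a nonzero first coordinate and have pairwise distances at least $\rho\in(0,1]$. If*
$$m\ge C\big((n\log(n/\rho))^{1/3}+\log(n/\rho)\big),$$
*then the inputs are $2^{-m}$-shattered, with all $r_i=0$, for either voter. Moreover, for every $y\in\{\pm1\}^n$ and $\epsilon>0$, some $\mu$ satisfies $\max_i|\hat f_\mu(x_i)-y_i|\le\epsilon$.*

For ReLU under Assumption 3.1, Theorem 4.1(b) shows that the shattering conclusion requires $m\ge cn^{1/3}$. The exponent is therefore optimal for that conclusion.

The posterior in Theorem 4.2 has finite KL divergence from any prior $Q_{\mu_0}$. Consider the objective of the PNTK paper, which is the squared loss of $\hat f_\mu$ plus $\lambda\,\mathrm{KL}/n$. Its minimum tends to zero as $\lambda\to0$ already at this width.

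### 4.3 Generalization analysis

Let $\mathcal M_S$ and $\mathrm{Var}_S$ be the empirical mean and variance of the margins $y_i\hat h_\mu(x_i)$ on a sample $S$. The empirical $\mathcal C$-bound is $\mathrm{Var}_S/(\mathrm{Var}_S+\mathcal M_S^2)$.

**Theorem 4.3** (KL-free $\mathcal C$-bound). *Under Assumption 3.1, take ReLU activations and sign voters, and fix $e^{-2^m}\le\gamma\le1/2$.*

*(a) Let $\mathcal D$ be any distribution on labelled unit inputs, let $n\ge2$, and let $0<\delta<1/2$. With probability at least $1-\delta$, every $\mu$ with $\mathcal M_S>\gamma$ satisfies*
$$R_{\mathcal D}(B_{Q_\mu})\le\frac{\mathrm{Var}_S}{\mathrm{Var}_S+(\mathcal M_S-\gamma)^2}+C\sqrt{\frac{\kappa(\gamma)\log^2n+\log(1/\delta)}{n}} .$$

*(b) There is a distribution $\mathcal D$ such that, for every sample of size $n\le c\,\kappa(\gamma)$ from it and every $\epsilon>0$, some $\mu$ has*
$$\mathcal M_S\ge\tfrac32\gamma,\qquad \mathrm{Var}_S\le\epsilon,\qquad R_{\mathcal D}(B_{Q_\mu})\ge0.99 .$$

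Part (b) with $\gamma=1/2$ confirms that Theorem 3.3 of the PNTK paper cannot hold uniformly over Gaussian posteriors. At small $\gamma$ it shows more: adding a term based on the VC dimension of the voters to the empirical $\mathcal C$-bound is also insufficient. Without a condition on the size of the margin, $\Omega(m^3L^2)$ examples are needed.

## 5 Proof Sketch

### 5.1 Lower bounds

**Step 1.** A very large constant neuron in each layer fixes the noise level of the next layer. Neurons with large mean weights then behave as exact gates, while neurons with zero mean weights behave as fair coins.

**Step 2.** A lookup table stores $\Theta(P)$ words of $b$ bits, one word per weight.

**Step 3.** The coins guess the selected word. If the guess is right, the network outputs the requested bit. Otherwise its output is symmetric noise. The vote is correct with margin of order at least $2^{-b}$, and $b$ can be of order $U$.

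Appendix A gives the complete proofs.

### 5.2 Upper bounds

For the first bound, we replace the vote by $O(n/\gamma^2)$ sampled networks. Layerwise counting would cost $PL\log(1/\gamma)$. We remove the factor $L$ by showing that a joint activation pattern can be encoded using only $O(P)$ of the sampled evaluations.

Sampling cannot give saturation. For the second bound, we cover almost all of the distribution of the pre-activations by polytopes, on each of which the density is nearly a polynomial. The resulting approximation of the vote is piecewise rational in $\mu$, and its complexity depends on $\gamma$ only through powers of $\log(1/\gamma)$.

Appendix B gives the complete proofs, and Appendix C deduces Theorem 4.3.

## 6 Conclusion and Discussion

In the range we study, the Gaussian majority vote of a ReLU network has capacity of order weights times neurons at exponentially small margins. This fixes, up to logarithms, the sample size needed by a uniform KL-free $\mathcal C$-bound, and it permits fitting at cube-root width.

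Our lower bounds use very large means, outside the kernel regime. They do not limit bounds that charge for the KL divergence or exploit a particular optimizer. The upper bounds are proved for ReLU and need a positive margin. We do not know whether the VC dimension with no margin at all is $O(m^3L^2)$.

## References

Anonymous. Analyzing deep PAC-Bayesian learning with neural tangent kernel: Convergence, analytic generalization bound, and efficient hyperparameter selection. Under review.

P. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory*, 1998.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

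S. Basu, R. Pollack, and M.-F. Roy. On the Betti numbers of sign conditions. *Proc. AMS*, 2005.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy. Risk bounds for the majority vote. *JMLR*, 2015.

J. Gill. Computational complexity of probabilistic Turing machines. *SIAM J. Comput.*, 1977.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

D. Kingma, T. Salimans, and M. Welling. Variational dropout and the local reparameterization trick. *NeurIPS*, 2015.

F. Laviolette, M. Marchand, and J.-F. Roy. From PAC-Bayes bounds to quadratic programs for majority votes. *ICML*, 2011.

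G. Letarte, P. Germain, B. Guedj, and F. Laviolette. Dichotomize and generalize: PAC-Bayesian binary activated deep neural networks. *NeurIPS*, 2019.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.

Y. Sieradzki, N. Hodos, G. Yehuda, and A. Schuster. Coin flipping neural networks. *ICML*, 2022.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

## A Proofs of Theorems 4.1(a) and 4.2

### A.1 Step 1. Simulating a circuit with coins

Fix finitely many unit inputs with a common nonzero first coordinate. On these inputs, the constant $1$ is a linear function of $x$.

A *circuit* has $L-1$ layers of at most $m$ nodes. Each node is one of two kinds:

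- A *gate* $a$ has value $(\sum_{a'}\omega_{aa'}\,\mathrm{val}(a'))_+$, where $a'$ runs over the preceding layer, or over the input coordinates for the first layer.
- A *coin* $a$ has value $(g_a)_+$, for an independent standard Gaussian $g_a$. We set $\omega_{aa'}=0$ for coins. The first layer has no coins.

Every layer contains a dedicated gate of constant value $1$. The last layer contains two further gates $o^+$ and $o^-$, and we write $o=o^+-o^-$.

**Lemma A.1.** *Let $\sigma$ be ReLU-like. For every circuit there are means $\mu(A)$ such that, on each input, the following hold under (1) as $A\to\infty$.*

1. *$f/A^{2L-1}\to o$ almost surely and in $L^2$.*
2. *On the event that $o^+$ and $o^-$ both have negative pre-activations, $\operatorname{sign}f\to\operatorname{sign}g^{(L)}$ almost surely. Here $g^{(L)}$ is independent of the coins.*

*Proof.* Give each neuron $a$ in layer $l$ a scale $\alpha_a$:

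- $A^{2l}$ for the dedicated constant gate;
- $A^{2l-1}$ for the other gates;
- $sA^{2l-2}/\sqrt m$ for coins and unused neurons.

Input coordinates have scale $1$. Set $\mu_{aa'}=\sqrt m\,\omega_{aa'}\alpha_a/\alpha_{a'}$, with zero means into and out of unused neurons. By (1), the normalized activations $\tilde x_a=x_a/\alpha_a$ satisfy
$$\tilde x_a=\Big(\sum_{a'}\omega_{aa'}\tilde x_{a'}+\frac{s\|x^{(l-1)}\|}{\sqrt m\,\alpha_a}\,g_a\Big)_++O(1/\alpha_a),\tag{2}$$
where the implied constant depends only on $\sigma$.

We show by induction on $l$ that $\tilde x_a\to\mathrm{val}(a)$ for every circuit node, and that $\|x^{(l)}\|/A^{2l}\to1$. Both statements hold for $l=0$. Given them for $l-1$, the coefficient of $g_a$ in (2) tends to $0$ for a gate and to $1$ for a coin. The last term vanishes because $\alpha_a\to\infty$ for every circuit node. This proves the first statement. The constant gate has activation $(1+o(1))A^{2l}$ and all other activations are $O(A^{2l-1})$, which proves the second.

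The same recursion bounds every $|\tilde x_a|$ and every $\|x^{(l)}\|/A^{2l}$ by a polynomial in $\|g\|$, uniformly over $A\ge1$.

Give the output neuron the means $\pm\sqrt m\,A^2$ on $o^\pm$, and zero elsewhere. Then
$$f=A^2(x_{o^+}-x_{o^-})+s\|x^{(L-1)}\|\,g^{(L)}/\sqrt m .$$
The gates $o^\pm$ have scale $A^{2L-3}$, and the second term has exact order $A^{2L-2}$ almost surely. This gives the first claim, with $L^2$ convergence by domination.

On the event in the second claim, the network's pre-activations at $o^\pm$ are eventually negative. Their activations are then bounded, so the first term is $O(A^2)$ and the second term determines the sign. ∎

### A.2 Step 2. Storing the labels

Let $w=\lfloor m/6\rfloor$ and $T=\lfloor(L-3)/5\rfloor$, and let $1\le b\le Tw$. For $(i,j,k)\in[Tw]\times[w]\times[b]$, take the input
$$x_{ijk}=\frac{1}{2m^2}(1,i,j,k,*,0,\dots,0),$$
where $*$ is chosen to make the norm one. There are $Tw^2b\ge cPb$ such inputs. Fix labels $y_{ijk}$ and put $e_{ijk}=(1+y_{ijk})/2$.

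A quantity is *available* at a layer if it is a linear combination of that layer's nodes. A nonnegative available quantity can be carried forward, and added to, using one gate per layer. We carry at most seven quantities, namely $1,i,j,k$ and three working values $t,u,v$. We use at most $5w$ other nodes per layer, so width $m$ suffices. Any surplus layers come first and only carry the input.

One layer makes available both $|j-r|=(j-r)_++(r-j)_+$ and, for integers,
$$\mathbf 1\{i=r\}=(i-r+1)_+-2(i-r)_++(i-r-1)_+ .$$

Given a table of numbers $t_{ij}\in[0,1]$, split $[Tw]$ into $T$ groups $G$ of size $w$. Spend two layers on each group. The first makes $\mathbf 1\{i=r\}$ available for $r\in G$, and $|j-r'|$ for $r'\in[w]$. The second has the gates
$$\Big(\sum_{r\in G}t_{rr'}\mathbf 1\{i=r\}-|j-r'|\Big)_+,\qquad r'\in[w].$$
Their sum is $t_{ij}$ if $i\in G$, and zero otherwise. Accumulating these sums makes $t=t_{ij}$ available after $2T$ layers.

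### A.3 Step 3. Reading a label

**Reading by guessing.** Store $t_{ij}=\sum_{r\le b}2^{-r}e_{ijr}$, and fix a small $\eta>0$. Split $[b]$ into at most $T$ groups of size at most $w$. Spend three layers on each group:

1. The first has a coin $c_r=(g_r)_+$ for each index $r$ in the group.
2. The second makes $|k-r|$ and $\beta_r=(c_r/\eta)_+-(c_r/\eta-1)_+\in[0,1]$ available.
3. The third has the gates $(\beta_r-|k-r|)_+$.

Accumulate $u=\sum_r2^{-r}\beta_r$ and $v=\sum_r(\beta_r-|k-r|)_+=\beta_k$. Two final layers compute
$$o^\pm=\big(\pm(2v-1)-w2^{b+1}|t-u|\big)_+ .\tag{3}$$
The circuit has at most $5T+2\le L-1$ layers.

Outside an event of probability at most $b\eta$, every $\beta_r$ equals the fair bit $\mathbf 1\{g_r>0\}$. These fair bits spell the stored word with probability exactly $2^{-b}$. Outside the exceptional event there are two cases:

- If the guess is right, then $u=t$ and $v=e_{ijk}$, so $o=y_{ijk}$.
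- If it is wrong, then $|t-u|\ge2^{-b}$. Since $0\le v\le w$, both pre-activations in (3) are at most $-1$.

In all cases $|o|\le2w$. Apply Lemma A.1, letting first $A\to\infty$ and then $\eta\to0$. This gives a sequence of means and constants $\alpha>0$ along which, at every input with label $y$,
$$\mathbb E f/\alpha\to y2^{-b},\qquad \mathbb E f^2/\alpha^2\to2^{-b},\qquad \mathbb E\operatorname{sign}f\to y2^{-b}.\tag{4}$$
The limiting relative margin is $2^{-b/2}$ for real voters and at least $2^{-b}$ for sign voters. The inputs are therefore $2^{-b-1}$-shattered for both, with all $r_i=0$.

**Reading without coins.** Let $p=\lfloor\log_3w\rfloor$ and $b=Tp$, and store $t_{ij}=\sum_{r\le b}2\cdot3^{-r}e_{ijr}$. Let $\phi:[0,1]\to[0,1]$ equal $3t$, $2-3t$ and $3t-2$ on the successive thirds of $[0,1]$.

On stored words, $\phi$ deletes the leading ternary digit. Hence the iterate $v=\phi^{k-1}(t_{ij})$ is at most $1/3$ if $e_{ijk}=0$, and at least $2/3$ otherwise.

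Each of the iterates $\phi^0,\dots,\phi^p$ vanishes at zero and is affine between consecutive multiples of $3^{-p}$. One layer with the gates $(t-\ell3^{-p})_+$, for $0\le\ell<3^p$, therefore makes all of them available. The same layer provides $|k-r|$ for the current $p$ digit positions $r$. A second layer has the gates $(\phi^{r-1}(t_{ij})-|k-r|)_+$ for these positions, and replaces the carried value $t$ by $\phi^p(t)$.

After $T$ such rounds, the accumulated sum of the selection gates is $v$. Set $o^\pm=(\pm(2v-1))_+$, so that $y_{ijk}\,o\ge1/3$. This circuit has $4T+1\le L-1$ layers, and Lemma A.1 gives
$$\mathbb E f/(\mathbb E f^2)^{1/2}\to y,\qquad\mathbb E\operatorname{sign}f\to y .\tag{5}$$

*Proof of Theorem 4.1(a).* By (5), $V(\gamma)\ge cPL\log m$ for every $\gamma\le1/2$. For $\gamma\le1/4$, use (4) with $b=\min\{Tw,\lfloor\log_2(1/\gamma)\rfloor-1\}$. This gives $V(\gamma)\ge cP\min\{Lm,\log(1/\gamma)\}$. The larger of the applicable bounds is at least $c\,\kappa(\gamma)$. ∎

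### A.4 Proof of Theorem 4.2

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. With probability at least $0.6$, all pairwise gaps between the projections $\langle g,x\rangle$ of the inputs are at least $\rho/n^2$. With probability at least $0.75$, all projections have absolute value at most $2\sqrt n$. Some $g$ has both properties. After scaling and shifting, we obtain an affine function $\zeta$ whose values on the inputs lie in $[2,2^q)$ and are at least $2$ apart, for an integer $q=O(\log(n/\rho))$.

Let $w=\lfloor m/6\rfloor$ and $B=\lfloor w/q\rfloor$. The width condition gives $B\ge1$ and $w^2B\ge n$. Sort the inputs by $\zeta$, and fill buckets $(i,j)\in[w]^2$ in lexicographic order with up to $B$ inputs each. Let $\theta_{ij}$ be the least value of $\zeta$ in the bucket, or $2^q+1$ if the bucket is empty. On the data, each such threshold satisfies
$$\mathbf 1\{\zeta\ge\theta\}=(\zeta-\theta+1)_+-(\zeta-\theta)_+ .$$

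We carry $\zeta$ in place of $k$. The first layer computes the steps $\mathbf 1\{\zeta\ge\theta_{r1}\}$ for $r\in[w]$. Their sum is $i$, and their consecutive differences are the indicators $\mathbf 1\{i=r\}$. Thus each $\theta_{ir'}$ is available. The second layer computes $\mathbf 1\{\zeta\ge\theta_{ir'}\}$ for $r'\in[w]$, and the sum of these is $j$.

The next two layers look up $t_{ij}$ as in A.2, with $T=1$. This word has $b=Bq\le w$ binary digits, arranged in $B$ fields. The fields list $\lfloor\zeta\rfloor$ for the positively labelled inputs of the bucket, and unused fields are zero.

Two further layers produce the guesses $\beta_r$ as in A.3. The guessed field values $K_1,\dots,K_B$ are linear in $\beta$. The seventh layer computes
$$v=\sum_{\ell\le B}\Lambda(\zeta-K_\ell),\qquad \Lambda(z)=(z+1)_+-z_+-(z-1)_++(z-2)_+ .$$
The function $\Lambda$ takes values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes outside $(-1,2)$. Hence $0\le v\le w$ always, and $v=(1+y)/2$ when the guess is right.

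Layers eight and nine compute (3). The argument for (4) applies unchanged, and $2^{-b-1}\ge2^{-m}$, which proves the shattering claim.

Finally, $\hat f_\mu$ is linear in the output means. Multiplying them by $2^b/\alpha$ in (4) makes $\hat f_\mu$ converge to the label at every input. ∎

## B Proof of Theorem 4.1(b)

Here $\sigma$ is ReLU. By positive homogeneity we may drop the factors $1/\sqrt m$ and take $s=1$, since this only multiplies $f$ by a positive constant and reparameterizes the means. We use the elementary fact that $2^n\le(nX)^{CP}$, with $X\ge2$, implies $n=O(P\log(PX))$.

### B.1 The first bound

In this subsection the weights may be $\mu+\varsigma\odot\xi$, with a trainable positive vector $\varsigma$. Let $\theta=(\mu,\varsigma)\in\mathbb R^p$, where $p=2P$.

A *copy* is the network evaluated at a fixed input and a fixed $\xi$, with an extra output neuron computing $-f$. The *pattern* of a collection of copies records which of their neurons have positive pre-activation.

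**Lemma B.1.** *As $\theta$ varies, $M$ copies realize at most $M^pm^{CPL}$ patterns.*

*Proof.* For a pattern $D$ and a neuron $a$, let $q_a^D(\theta)$ be the pre-activation of $a$ when the earlier layers are gated according to $D$. It is a polynomial of degree at most $L$. It depends only on the part of $D$ in earlier layers of the same copy. Applying Fact 3.3 layer by layer, any $p$ or fewer copies realize at most $(10pmL)^{pL}$ patterns.

Fix one parameter vector realizing each pattern of the $M$ copies. Let $\epsilon>0$ be smaller than all positive pre-activations at these vectors. Draw independent uniform thresholds $\epsilon_a^-\in(0,\epsilon/2)$ and $\epsilon_a^+\in(\epsilon/2,\epsilon)$. For each realized pattern $D$, define
$$K_D=\{\theta:\ q_a^D\ge\epsilon_a^+\text{ for active }a,\quad q_a^D\le\epsilon_a^-\text{ for inactive }a\}.$$
These sets are closed and nonempty. They are pairwise disjoint, because at an earliest neuron where two patterns differ, the polynomials agree and the constraints conflict.

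The image of a polynomial map $\mathbb R^p\to\mathbb R^{p+1}$ has measure zero. We may therefore fix the thresholds so that no $p+1$ constraints of any $K_D$ are tight at the same point.

Choose a point of $K_D$ whose set $I$ of tight constraints is maximal. Let $Z$ be the connected component, through this point, of the set on which all constraints in $I$ are tight. By maximality, all other constraints are strict at every point of $Z\cap K_D$. Hence $Z\cap K_D$ is both open and closed in $Z$, and so $Z\subseteq K_D$. By disjointness, $Z$ determines $D$.

The set $Z$ is specified by three items:

- the set $I$, with at most $(M(U+1)+1)^p$ choices;
- the pattern of the copies that meet $I$, with at most $(10pmL)^{pL}$ choices;
- a component of the resulting algebraic set, with at most $(10pL)^p$ choices by Fact 3.3.

Multiplying these counts and using $L,d\le m$ proves the lemma. ∎

Now let $x_1,\dots,x_n$ be $\gamma$-shattered, and fix a parameter vector for each labeling. Draw $N=\lceil2n/\gamma^2\rceil$ independent noise vectors, and let $\bar h$ be the average of the corresponding voters. For each labeling and each $i$, Chebyshev's inequality gives
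$$\Pr\big(|\bar h(x_i)-\hat h(x_i)|\ge\gamma\|h(x_i)\|\big)\le\frac1{2n}.$$
Hence, for some fixed draw, the signs of $\bar h(x_i)-r_i$ realize at least $2^{n-1}$ labelings.

On each pattern of the $nN$ copies, every $\bar h(x_i)$ is a polynomial of degree at most $L$ in $\theta$. For sign voters it is constant. Lemma B.1 and Fact 3.3 give
$$2^{n-1}\le(nN)^p\,m^{CPL}\,(10nL)^p .$$
Therefore $n=O(P(L\log m+\log(1/\gamma)))$. ∎

### B.2 The second bound

We return to fixed variances. Put
$$H=U+\lceil\log(1/\gamma)\rceil,\qquad J=H^3,\qquad \Delta=2^UH^L .$$
Fix an input $x$. Let $z=(z^{(1)},\dots,z^{(L)})\in\mathbb R^U$, and let $m_l$ be the dimension of $z^{(l)}$.

A pattern $D$ now specifies an orthant of $\mathbb R^U$, and $D_l$ is the diagonal $0/1$ matrix of its active neurons in layer $l$. Call $D$ *live* if every hidden layer has an active neuron. If the realized pattern is not live, then $h=0$. On the live orthants, by (1), the vector $z$ has density
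$$\pi_\mu(z)=\prod_{l=1}^L\big(2\pi\|x^{(l-1)}\|^2\big)^{-m_l/2}\exp\Big(-\frac{\|z^{(l)}-\mu^{(l)}x^{(l-1)}\|^2}{2\|x^{(l-1)}\|^2}\Big),\tag{6}$$
where $x^{(l)}=D_lz^{(l)}$ for $l\ge1$.

**Step 1. Covering the distribution by polytopes.** For a live $D$ and $l<L$, let
$$N_l^D=\mathbf 1^\top D_l(\mu^{(l)}+\xi^{(l)})\cdots D_1(\mu^{(1)}+\xi^{(1)})\,x .$$
When $D$ is the realized pattern, $N_l^D=\|x^{(l)}\|_1$.

As a polynomial in $\xi$, the function $N_l^D$ is multilinear of degree at most $L$. It has at most $(m^2+1)^L\le H^{2L}$ monomials, whose coefficients are polynomials of degree at most $L$ in $\mu$. Let $a_l^D(\mu)$ be the sum of the absolute values of these coefficients. This sum is positive, because a path through active neurons from a nonzero input coordinate gives a nonzero coefficient of top degree.

Multilinear monomials are orthonormal, so
$$\|N_l^D\|_{L^2}\le a_l^D\le H^L\|N_l^D\|_{L^2}.$$
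Apply Fact 3.4, Markov's inequality and a union bound. The inequalities
$$2^{-J}a_l^D<|N_l^D|\le2^Ja_l^D$$
hold for all live $D$ and all $l<L$, except with probability at most $L2^U(CLH2^{-J/L}+4^{-J})$. Also, all $U$ Gaussian variables in (1) lie in $[-H,H]$, except with probability at most $2Ue^{-H^2/2}$. Since $H$ is large, $J/L\ge H^2$ and $\gamma\ge e^{-H}$, the two probabilities sum to at most $\gamma^2/16$.

For a live $D$ and integers $-J<j_l\le J$, put $\tau_0=1$ and $\tau_l=2^{j_l}a_l^D(\mu)$ for $1\le l<L$. Let $\mathcal P_{D,j}(\mu)$ be the set of $z$ in the closed orthant $D$ such that
$$\tau_l/2\le\mathbf 1^\top x^{(l)}\le\tau_l\quad(1\le l<L),\qquad \|z^{(l)}-\mu^{(l)}x^{(l-1)}\|_\infty\le H\tau_{l-1}\quad(1\le l\le L).$$
This is a bounded polytope defined by at most $5U$ inequalities. There are $\Delta^{O(1)}$ such polytopes, and they overlap only in null sets. Outside the exceptional event, either $h=0$ or $z$ lies in one of them. By Cauchy–Schwarz,
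$$\Big|\hat h_\mu(x)-\sum_{D,j}\int_{\mathcal P_{D,j}(\mu)}h\,\pi_\mu\,dz\Big|\le\frac\gamma4\|h(x)\|_\mu .\tag{7}$$

**Step 2. Replacing the density by a polynomial.** On one polytope, the $l$-th factor of (6) is a constant times $\tau_{l-1}^{-m_l}\nu^{-m_l/2}e^{-\omega/(2\nu)}$, where
$$\nu=\frac{\|x^{(l-1)}\|^2}{\tau_{l-1}^2}\in\Big[\frac1{4m},1\Big],\qquad \omega=\frac{\|z^{(l)}-\mu^{(l)}x^{(l-1)}\|^2}{\tau_{l-1}^2}\in[0,mH^2].$$

Let $\epsilon=\gamma/H^6$. The series of $\nu^{-1/2}$ in powers of $1-\nu$ has coefficients in $[0,1]$. Its truncation $q(\nu)$ at degree $O(m\log(m/\epsilon))$ therefore satisfies
$$(1-\epsilon)\nu^{-1/2}\le q(\nu)\le\nu^{-1/2}.$$
Since $\omega/(2\nu)\le2H^4$, the function $q^{m_l}e^{-\omega q^2/2}$ approximates $\nu^{-m_l/2}e^{-\omega/(2\nu)}$ with relative error $O(H^4\epsilon)$.

For $t\ge0$, the first $R$ terms of the series for $e^{-t}$ have relative error at most $e^tt^R/R!\le2^{-R}e^{3t}$. On $[0,2H^4]$, this is at most $\epsilon$ for some $R=O(H^4)$.

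Make both replacements in all $L$ factors. We obtain a polynomial $\tilde\pi$ of degree $H^{O(1)}$ in $(z,\mu,1/\tau_1,\dots,1/\tau_{L-1})$, with relative error $O(H^5\epsilon)\le\gamma/4$. Define
$$F_x(\mu)=\sum_{D,j}\int_{\mathcal P_{D,j}(\mu)}h\,\tilde\pi\,dz .$$
Combining the relative error bound with (7) and $\mathbb E|h(x)|\le\|h(x)\|_\mu$ gives
$$|F_x(\mu)-\hat h_\mu(x)|\le\frac\gamma2\|h(x)\|_\mu\qquad\text{for every }\mu.\tag{8}$$
On each polytope, $h$ equals either $z^{(L)}$ or a constant almost everywhere. The integrands are therefore polynomials in $z$.

**Step 3. Counting sign patterns.**

**Lemma B.2.** *For any $n$ inputs, $\mathbb R^P$ can be partitioned into $(n\Delta)^{O(P)}$ sets such that, on each set, every $F_{x_i}$ is a rational function of degree $\Delta^{O(1)}$ with a nonvanishing denominator.*

*Proof.* First take the cells of all coefficient polynomials of all $N_l^D$, for all $n$ inputs. There are $(n\Delta)^{O(P)}$ cells by Fact 3.3. On one cell, each $\tau_l$ is a fixed positive polynomial of degree at most $L$. Each polytope is then $\{z:G(\mu)z\le\beta(\mu)\}$, where $G$ and $\beta$ have polynomial entries of degree at most $L$.

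Refine this cell by adding all minors of all matrices $[G\mid\beta]$ to the family of polynomials. Each matrix has at most $2^{6U+1}$ minors, each of degree at most $(U+1)L$. The total number of refined cells is still $(n\Delta)^{O(P)}$, and each is connected.

Fix a refined cell and one polytope. Every vertex has the form $G_I^{-1}\beta_I$ for a set $I$ of $U$ rows with $\det G_I\ne0$. The slack of another row $r$ at this point is
$$\det\begin{pmatrix}G_I&\beta_I\\G_r&\beta_r\end{pmatrix}\Big/\det G_I .$$
The signs of the minors thus determine which sets $I$ give vertices, and which constraints are tight at each vertex. They consequently determine the face lattice and the dimension of the polytope. If the polytope is empty or has dimension below $U$, its integral is zero throughout the cell.

Otherwise take its barycentric subdivision, using the average of the vertices of each face. The subdivision has the same combinatorial description throughout the cell. Its vertices are continuous rational functions of $\mu$, of degree $\Delta^{O(1)}$. They have the common denominator $\Gamma=\prod_I\det G_I$, where $I$ ranges over the row sets giving vertices.

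The determinant giving the volume of each simplex never vanishes on the cell. By connectedness, it has constant sign. Pull each simplex back to the standard simplex and integrate monomial by monomial. The result is a polynomial of degree $\Delta^{O(1)}$ divided by $(\Gamma\prod_l\tau_l)^E$, for a single exponent $E=H^{O(1)}$.

All simplices of the polytope share this denominator, so adding their integrals does not raise the degree. Adding over the $\Delta^{O(1)}$ polytopes leaves the degree at $\Delta^{O(1)}$. ∎

If $x_1,\dots,x_n$ are $\gamma$-shattered, then (8) shows that the functions $F_{x_i}-r_i$ realize all $2^n$ strict sign vectors. On each set of Lemma B.2, apply Fact 3.3 to the products of their numerators and denominators. This gives $2^n\le(n\Delta)^{O(P)}$, and hence
$$n=O\big(P(U+L\log H)\big)=O\big(P(Lm+L\log\log(e/\gamma))\big).$$
Together with B.1, this proves Theorem 4.1(b). ∎

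## C Proof of Theorem 4.3

(a) The class $\{\hat h_\mu\}$ has fat-shattering dimension at most $V(\gamma/16)$ at scale $\gamma/16$. By Theorem 4.1(b) and $\gamma\ge e^{-2^m}$, this is at most $C\kappa(\gamma)$.

Apply Cantelli's inequality to the empirical distribution of the margins. The fraction of margins below $\gamma$ is at most $\mathrm{Var}_S/(\mathrm{Var}_S+(\mathcal M_S-\gamma)^2)$. Fact 3.5 now gives the bound.

(b) The proof of Theorem 4.1(a) provides $N\ge c\,\kappa(\gamma)$ inputs and a number $\gamma_0\ge2\gamma$, equal to $2^{-b}$ in (4) or to $1$ in (5). For every labeling $y'$ of these inputs, the sign vote can be made arbitrarily close to $\gamma_0y'$.

Let $\mathcal D$ be uniform on these inputs, with any fixed labels. Given a sample of size $n\le N/100$, choose $y'$ to agree with the true labels on the sampled inputs and to disagree on all others. Along the approximating sequence of means, $\mathcal M_S\to\gamma_0$ and $\mathrm{Var}_S\to0$. The vote is eventually wrong on every unsampled input, so its risk is at least $1-n/N\ge0.99$. ∎
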